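# The worst-case cost of heteroscedasticity of unknown form in autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive weighting removes the cost of unknown deterministic heteroscedasticity in an AR($p$) model without intercept. We show that conditional heteroscedasticity can cost a factor $\exp(c\sqrt p)$ in information, and that the exponent $\sqrt p$ is sharp. First, we construct a stationary, geometrically mixing ARCH-type error with bounded volatility that causes this loss. Second, we prove that no stationary volatility bounded away from zero costs more than $\exp(C\sqrt p)$, provided the autoregression is non-explosive with coefficients bounded in $\ell_1$ and the innovation densities have a Cauchy-type envelope. Third, we give finite-sample minimax bounds when the innovations also have median zero and densities bounded below near zero. If the volatility may range over $[1,R]$ with $n^2\le R\le\exp(n^{1/4})$, then the largest order at which the coefficients can be estimated uniformly consistently from $n$ observations is $(\log n)^2$, up to constant factors.

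## 1. Introduction

Suppose that $y_1,\dots,y_n$ are generated by the autoregressive (AR) model
$$y_t=\mu+\phi_1y_{t-1}+\cdots+\phi_py_{t-p}+\varepsilon_t,\qquad \varepsilon_t=\sigma_t\eta_t,\tag{1.1}$$
where $\eta_t$ is an innovation and $\sigma_t$ is an unspecified predictable volatility. The volatility may depend on calendar time, on the past of the series, or on both.

Zhu (2019) developed inference for (1.1) when $\varepsilon_t=g(t/n)u_t$, with $g$ unknown and $u_t$ possibly conditionally heteroscedastic. His procedure rests on a weighted least absolute deviations estimator (LADE). Without an intercept, its adaptive version (ALADE) has a limiting covariance free of $g$, as does the adaptive least squares estimator of Xu and Phillips (2008). That covariance still depends on the conditional volatility of $u_t$. This raises the question of how much of the remaining cost a better estimator could remove.

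Existing theory does not settle the question. The efficiency results of Kuersteiner (2002) and Komunjer and Vuong (2010) concern a given error process. Berk (1974) and Gonçalves and Kilian (2007) let $p$ grow like a power of $n$, but they keep the error process fixed and impose moment conditions. The excitation bounds of Lai and Wei (1983) need bounded conditional moments. The closest hardness result we know is that of Tsiamis and Pappas (2021), who exhibit linear systems with sample complexity exponential in the dimension. Their noise is i.i.d., and the difficulty comes from weak coupling between states. In our example the true process is white noise with a scalar autocovariance matrix, so the whole difficulty comes from the volatility.

We prove that the worst-case cost is $\exp\{\Theta(\sqrt p)\}$, under the conditions of Section 2. The example is a clipped version of the linear ARCH model of Robinson (1991) and Giraitis, Leipus, Robinson and Surgailis (2004), with damped Laguerre polynomials as coefficients. For Gaussian or Laplace innovations it satisfies Zhu's assumptions. The loss affects every estimator, even when the volatility function and the innovation law are known. With volatility in $[1,n^2]$ and $p\ge C(\log n)^2$, white noise cannot even be distinguished from an autoregression with a unit root. The converse bound on the information needs no moment condition, no mixing condition and no upper bound on the volatility.

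Several ideas in the proofs come from elsewhere. The example combines the contraction of fractional moments by multiplicative noise, which underlies the scalar control capacity of Ranade and Sahai (2017), with noise-shaping filters of small norm, as in Güntürk's (2003) work on sigma-delta quantization. The converse is a volume argument in the spirit of data-rate theorems (Nair and Evans, 2004). We use the Hardy–Littlewood maximal inequality to make it valid for every volatility rule. Its last step is a complex-analytic estimate of the kind used by Borwein, Erdélyi and Kós (1999).

Section 2 gives the two information bounds. Section 3 gives finite-sample lower bounds, and Section 4 gives an estimator and the threshold for the order. Section 5 concludes. All proofs are in the two appendices.

We write $\phi=(\phi_1,\dots,\phi_p)'$, $\theta=(\mu,\phi')'$, $X_{t-1}=(y_{t-1},\dots,y_{t-p})'$, $Y_{t-1}=(1,X_{t-1}')'$ and $\Phi(z)=1-\sum_j\phi_jz^j$. The Euclidean, $\ell_1$ and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and TV is total variation distance. The positive constants $c$ and $C$ may change from line to line, but never depend on $n$, $p$ or $R$.

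## 2. The worst-case information

Let $y_t$ be adapted to a filtration $\{\mathcal F_t\}$. The converse bounds use the first two assumptions below, and the examples use the third.

**Assumption 2.1.** $\Phi(z)\ne0$ for $|z|<1$.

**Assumption 2.2.** $\sigma_t\ge1$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, $\eta_t$ has a density $f_t$ with $f_t(x)\le A/(1+x^2)$, where $A\ge1$ is a constant.

**Assumption 2.3.** The $\eta_t$ are i.i.d. and independent of the past, with mean and median zero, variance one, and $E|\eta_t|^{2+\delta_0}<\infty$ for some $\delta_0>0$. Their density $f$ is absolutely continuous, with $f(0)>0$ and Fisher information $J<\infty$.

Assumption 2.1 permits unit roots. The value one in $\sigma_t\ge1$ only fixes the unit of measurement. The standardized normal, Laplace and $t_3$ laws satisfy Assumption 2.3 and the density bound in Assumption 2.2.

When $(y_t,\sigma_t)$ is strictly stationary, define
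$$\lambda=\inf\Big\{E\,\frac{(v'Y_{t-1})^2}{\sigma_t^2}:\ v=(v_0,\dots,v_p)',\ \sum_{j=1}^pv_j^2=1\Big\}.$$
Under Assumption 2.3, with $\sigma_t$ a known function of past observations, the Fisher information for $\theta$ per observation is $J\,E(Y_{t-1}Y_{t-1}'/\sigma_t^2)$. Thus $J\lambda$ is the information for the hardest direction of $\phi$, with $\mu$ as a nuisance parameter. When $y_t=\eta_t$, we have $\lambda=1$ for every $p$.

**Theorem 2.1.** *Suppose Assumption 2.3 holds. There are $c>0$ and $p_0$, depending only on $f$, with the following property. For each $p\ge p_0$ there are $R<\infty$ and $b\in(0,\infty)^p$ with $\|b\|\ge e^{c\sqrt p}$ such that*
$$u_t=\sigma_t\eta_t,\qquad \sigma_t=\min\Big\{R,\ \max\Big(1,\Big|\sum_{j=1}^pb_ju_{t-j}\Big|\Big)\Big\}\tag{2.1}$$
*has a strictly stationary, geometrically strong mixing solution, and this solution satisfies*
$$E\Big(\sigma_t^{-1}\sum_{j=1}^pb_ju_{t-j}\Big)^2\le2.\tag{2.2}$$
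*In particular, the white noise $y_t=u_t$ has $\lambda\le2e^{-2c\sqrt p}$.*

The coefficients are explicit. For small constants $a,\beta>0$ depending on $f$,
$$b_j=\beta\,e^{-3j\sqrt{a/p}}\sum_{i=0}^j\binom ji\frac{a^i}{i!}.\tag{2.3}$$
The next theorem shows that no other volatility gives a larger power of $p$ in the exponent.

**Theorem 2.2.** *Suppose Assumptions 2.1–2.2 hold and $(y_t,\sigma_t)$ is strictly stationary. Then*
$$\lambda\ge(1+\|\phi\|_1)^{-2}e^{-C\sqrt p},$$
*where $C$ depends only on $A$.*

For the estimators of Zhu (2019), Theorem 2.1 has the following consequence.

**Corollary 2.1.** *In Theorem 2.1, suppose also that $\eta_t$ has a finite moment of order greater than four. Fit an AR($p$) model without intercept to $y_t=g(t/n)u_t$ by the weighted LADE with weights $w(t/n)$. Here $g$ and $w$ are piecewise continuous and bounded away from zero and infinity. Then the estimator of $\sum_j\phi_j$ has asymptotic variance at least $e^{2c\sqrt p}/\{8f^2(0)\}$.*

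The choice $w=g$ gives the ALADE. Its asymptotic variance is only $p/\{4f^2(0)\}$ when $u_t=\eta_t$.

**Remark 1.** The loss also occurs away from white noise. Take a stable autoregression of true order at most $p/2$, driven by the process (2.1) of order $\lfloor p/2\rfloor\ge p_0$. Then $\sum_jb_ju_{t-j}=v'Y_{t-1}$ for a vector $v$ with $\sum_{j\ge1}v_j=\Phi(1)\|b\|_1$. Hence $\lambda\le2p\,\Phi(1)^{-2}e^{-c\sqrt p}$.

**Remark 2.** The dependence of (2.1) on the signs of past errors matters. Suppose $y_t=\sigma_t\eta_t$ is stationary, the $\eta_t$ are i.i.d. and symmetric, $E\log\sigma_t<\infty$, and $\sigma_t$ is a function of the past $|\eta_s|$, as in a standard GARCH model. Conditioning on all absolute values removes the cross terms in $(v'Y_{t-1})^2$. Jensen's inequality then gives, for every $p$,
$$\lambda\ge\min_jE(\eta_{t-j}^2\sigma_{t-j}^2/\sigma_t^2)\ge\exp(E\log\eta_t^2).$$

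## 3. Lower bounds in finite samples

Call two laws $P_0,P_1$ of $(y_1,\dots,y_n)$ an *$(R,s)$-pair* if the following hold.

- Both follow (1.1) with $\mu=0$, zero initial values and innovation density $f$.
- Both use the same volatility functions $\sigma_t=\sigma_t(X_{t-1})\in[1,R]$.
- Under $P_0$, $\phi=0$. Under $P_1$, all $\phi_j\ge0$ and $\sum_j\phi_j=s$.

The model $P_1$ is stable when $s<1$ and has a unit root when $s=1$.

**Theorem 3.1.** *Suppose Assumption 2.3 holds. The constants below depend only on $f$.*

*(i) For all $n,p\ge1$ and $R\ge1$, there is an $(R,s)$-pair with $\mathrm{TV}(P_0,P_1)\le1/2$ and*
$$\frac12\ge s\ge c\min\Big\{1,\ \frac{\min(e^{\sqrt p},R)^c}{\sqrt n}\Big\}.$$

*(ii) If $n\ge2$, $R\ge n^2$ and $p\ge C(\log n)^2$, then for every $s\in(0,1]$ there is an $(R,s)$-pair with $\mathrm{TV}(P_0,P_1)\le Cn^{-4/5}$.*

In case (ii), every test of $P_0$ has power against $P_1$ at most its size plus $Cn^{-4/5}$. This includes Wald and portmanteau tests with any weights and any bootstrap.

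**Remark 3.** Part (i) reaches the order $e^{c\sqrt p}$ once $R\ge e^{\sqrt p}$. A volatility range exponential in $\sqrt p$ is also necessary for such a loss of information. Indeed, a stationary white noise with $\sigma_t\in[1,R]$ satisfying Assumption 2.3 has $E(v'Y_{t-1})^2\ge\|v\|^2$, and hence $\lambda\ge R^{-2}$.

## 4. A sign-based estimator

Theorem 2.2 concerns the information available when the volatility is known. We now obtain a factor $e^{C\sqrt p}$ without estimating the volatility and without stationarity.

**Assumption 4.1.** $f_t$ has median zero, and $f_t(x)\ge1/A$ for $|x|\le1/A$. Moreover, $\sigma_t\le R$, $|\mu|\le R$, and $y_t=0$ for $t\le0$.

For $n\ge2$, put $K=2Rn^{p+2}$ and
$$\mathcal V=\Big\{v\in\mathbb R^{p+1}:|v_0|\le K,\ \sum_{j\ge1}|v_j|=1\Big\}.$$
Cover $[-K,K]\times[-1,1]^p$ by a grid of cubes of side $1/\{(p+1)K^2\}$, and pick one point of $\mathcal V$ from each cube that meets $\mathcal V$. The resulting set $\mathcal V_0$ is a $K^{-2}$-net of $\mathcal V$ in $\ell_1$, and $|\mathcal V_0|\le K^{8p}$. Define
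$$h_t(v)=\operatorname{sgn}(v'Y_{t-1})\,I(|v'Y_{t-1}|\ge2/K),$$
$$Q_n(\vartheta)=\max_{v\in\mathcal V_0}\Big|\sum_{t=1}^nh_t(v)\operatorname{sgn}(y_t-\vartheta'Y_{t-1})\Big|.$$
Let $(\hat\mu,\hat\phi')'$ be a measurable minimizer of the integer-valued function $Q_n$. This is a discretized variant of the deepest regression of Rousseeuw and Hubert (1999).

**Theorem 4.1.** *Suppose Assumptions 2.1, 2.2 and 4.1 hold. There are $c,C$, depending only on $A$, such that if $p\le c(\log n)^2$ and $R\le\exp(n^{1/4})$, then with probability at least $1-C/n$,*
$$\|\hat\phi-\phi\|_1\le(1+\|\phi\|_1)\,e^{C\sqrt p}\sqrt{\frac{\log(nR)}n}.$$

Fix $A\ge3$, so that standard normal innovations are allowed. Let
$$\mathcal M(n,p,R)=\inf_{\tilde\phi}\sup E\|\tilde\phi-\phi\|_1.$$
The infimum is over all estimators. The supremum is over all models satisfying Assumptions 2.2 and 4.1 with $\|\phi\|_1\le1$, a restriction that implies Assumption 2.1.

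**Corollary 4.1.** *With constants depending only on $A$, for $n\ge2$, $p\ge1$ and $1\le R\le\exp(n^{1/4})$,*
$$c\min\Big\{1,\frac{\min(e^{\sqrt p},R)^c}{\sqrt n}\Big\}\le\mathcal M(n,p,R)\le e^{C\sqrt p}\sqrt{\frac{\log(nR)}n}.$$
*If $n^2\le R_n\le\exp(n^{1/4})$, then $\mathcal M(n,p_n,R_n)\to0$ when $p_n\le c(\log n)^2$, whereas $\liminf\mathcal M(n,p_n,R_n)\ge1/2$ when $p_n\ge C(\log n)^2$.*

## 5. Concluding remarks

The ALADE removes the effect of deterministic volatility, but no estimator can do the same for conditional volatility. In the classes studied here, the worst-case cost is finite for each $p$ and its logarithm has exact order $\sqrt p$. This is consistent with the limit theorems of Zhu (2019), which hold for each fixed model.

Our results have three limitations. The constants in the two exponents do not match, and the one in the example is very small, so we make no claim about the size of the loss at the orders used in practice. The upper bound in Corollary 4.1 contains a logarithmic factor that the lower bound lacks. Finally, the estimator in Section 4 uses the bound $R$ and is not designed for fast computation.

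## Appendix A: Proofs of theorems

The proofs rest on two propositions, which are proved in Appendix B. For deterministic caps $R_t\ge1$, consider
$$y_t=\sigma_t\eta_t,\qquad\sigma_t=\min\{R_t,\max(1,|b'X_{t-1}|)\},\qquad d_t=b'X_{t-1}/\sigma_t.\tag{A.1}$$

**Proposition A.1.** *Suppose Assumption 2.3 holds. There are $c,C,p_0$, depending only on $f$, such that for $p\ge p_0$ there is $b\in(0,\infty)^p$ with $\|b\|\ge e^{c\sqrt p}$ for which (A.1), started at $X_0=0$, has the following properties.*

*(i) If $R_t\equiv R$, then $P(\max_{t\le n}|d_t|>1)\le CnR^{-9/10}$.*

*(ii) For some constant cap $R_t\equiv R$, $\sum_{t\le n}Ed_t^2\le2n$ for all $n$.*

*(iii) For some periodic caps $R_t\le e^{C\sqrt p}$, $\sum_{t\le n}Ed_t^2\le2n$ for all $n$.*

**Proposition A.2.** *Suppose Assumptions 2.1–2.2 hold. There is $C_0$, depending only on $A$, such that the following holds with $G=(1+\|\phi\|_1)e^{C_0\sqrt p}$. If $v\in\mathbb R^{p+1}$ has $\sum_{j\ge1}|v_j|\ge G$, $n\ge2p$ and $K\ge1$, then*
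$$P\Big(\|X_n\|_\infty\le K,\ \sum_{t=1}^n\log\Big(1+\frac{|v'Y_{t-1}|}{\sigma_t}\Big)<n\Big)\le(2^{p+1}AK)^{p/2}e^{-n}.$$

**Proof of Theorem 2.1.** Take $b$ and $R$ from Proposition A.1(ii). Then $X_t$ in (A.1) is a time-homogeneous Markov chain. On a fixed neighbourhood of zero, the conditional density $f(\cdot/\sigma_t)/\sigma_t$ of $y_t$ is at least $f(0)/(2R)$. So the $p$-step kernel satisfies Doeblin's condition. The chain therefore converges uniformly and geometrically in total variation to a stationary law, and its stationary version is geometrically strong mixing.

For each $L$, Proposition A.1(ii) gives $n^{-1}\sum_{t\le n}E\min(d_t^2,L)\le2$. Letting $n\to\infty$ and then $L\to\infty$ proves (2.2). The bound on $\lambda$ follows by taking $v=(0,b')'/\|b\|$. $\square$

**Proof of Theorem 2.2.** Let $\sum_{j\ge1}v_j^2=1$, so that Proposition A.2 applies to $Gv$. Put $d_t=Gv'Y_{t-1}/\sigma_t$. By stationarity, we can choose $K$ with $P(\|X_n\|_\infty>K)\le1/4$ for all $n$. For large $n$, with probability at least $1/2$, we then have $n^{-1}\sum_t\log(1+|d_t|)\ge1$. On that event, Jensen's inequality gives $n^{-1}\sum_td_t^2\ge(e-1)^2>2$. Hence $Ed_t^2\ge1$, and $\lambda\ge G^{-2}$. $\square$

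**Proof of Corollary 2.1.** The process $u_t$ is stationary and strong mixing, with conditional median zero and more than four moments. Its conditional density is continuous, bounded, positive at zero, and a function of $p$ lags. So Zhu's Assumptions 2.3–2.5 hold.

Let $U=(u_{t-1},\dots,u_{t-p})'$. Theorem 2.1 of Zhu (2019) gives the asymptotic covariance $\frac14\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}$, where
$$\Sigma_1=\Big(\int_0^1\frac{g^2}{w^2}\Big)E(UU'),\qquad\Sigma_2=f(0)\Big(\int_0^1\frac gw\Big)E(UU'/\sigma_t).$$
With $\xi=\Sigma_2^{-1}(1,\dots,1)'$, the variance in question is $\xi'\Sigma_1\xi/4$. The Cauchy–Schwarz inequality and (2.2) give
$$e^{2c\sqrt p}\le\|b\|_1^2=(\xi'\Sigma_2b)^2\le2f^2(0)\,\xi'\Sigma_1\xi.\qquad\square$$

**Proof of Theorem 3.1.** Let $P_0$ be the law of (A.1) with $X_0=0$. Let $P_1$ have the same volatility functions and $\phi=\tau b$, where $\tau>0$. We first show that, for every $L>0$,
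$$\mathrm{TV}(P_0,P_1)\le P_0\Big(\sum_{t\le n}d_t^2>L\Big)+\frac\tau2\sqrt{JL}.\tag{A.2}$$
We may assume $J\tau^2L<8$. Let $\tilde P$ be obtained from $P_1$ by multiplying the drift $\tau b'X_{t-1}$ by the predictable indicator $I_t=I(\sum_{i\le t}d_i^2\le L)$. The measures $\tilde P$ and $P_1$ coincide on $\{\sum_{t\le n}d_t^2\le L\}$. So it suffices to bound $\mathrm{TV}(P_0,\tilde P)$ by the last term of (A.2).

Let $a_t$ be the Hellinger affinity of the conditional laws of $y_t$ under $P_0$ and $\tilde P$. Since $\int\{\sqrt{f(x-d)}-\sqrt{f(x)}\}^2dx\le Jd^2/4$, we have $a_t\ge1-J\tau^2d_t^2I_t/8$. Thus $\prod_ta_t\ge1-J\tau^2L/8$ on every path.

The geometric means of the two conditional densities, divided by $a_t$, define a third law. The affinity $\bar a$ of $P_0$ and $\tilde P$ is the expectation of $\prod_ta_t$ under that law. Therefore $\mathrm{TV}(P_0,\tilde P)\le\sqrt{2(1-\bar a)}\le\tau\sqrt{JL}/2$, which proves (A.2).

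(i) Let $p'$ be the largest integer in $[p_0,p]$ with $e^{C\sqrt{p'}}\le R$, where $C$ is the constant in Proposition A.1(iii). Apply that result at order $p'$ and pad $b$ with zeros. By maximality of $p'$, $\|b\|_1\ge\min(e^{\sqrt p},R)^c$. If no such $p'$ exists, then $\min(e^{\sqrt p},R)$ is bounded by a constant, and we take $R_t\equiv1$ and $b=(1,0,\dots,0)'$.

In both cases $\sum_{t\le n}Ed_t^2\le2n$ under $P_0$. Take $L=8n$ and $\tau=\min\{(2\|b\|_1)^{-1},(32Jn)^{-1/2}\}$. Each term on the right of (A.2) is at most $1/4$, and $s=\tau\|b\|_1$ has the stated size.

(ii) Take $R_t\equiv n^2$, $L=n$ and $\tau=s/\|b\|_1$. By Proposition A.1(i), the first term in (A.2) is at most $Cn^{-4/5}$. If $p\ge C(\log n)^2$ with $C$ large, then $\|b\|_1\ge n^2$, so the second term is at most $\sqrt J\,n^{-3/2}$. $\square$

**Proof of Theorem 4.1.** Take $c=C_0^{-2}$, so that $e^{C_0\sqrt p}\le n$. We may assume that $n$ exceeds a constant depending on $A$. Assumption 2.1 gives $1+\|\phi\|_1\le2^p$, so $G\le K/(2n)$. Put
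$$x=\sqrt{2n\log(n|\mathcal V_0|)},\qquad\omega=5A^2x/n,\qquad\delta=G\omega.$$
Then $\log K\le Cp\log(nR)$ and $\omega\le Cp\sqrt{\log(nR)/n}$. By the restrictions on $p$ and $R$, we have $n\ge2p$ and $\omega\log(1+K^2)\le1$ for large $n$.

For $v\in\mathcal V_0$, define
$$d_t(v)=G|v'Y_{t-1}|/\sigma_t,\qquad\xi_t(v)=|h_t(v)|\operatorname{sgn}\{\delta|v'Y_{t-1}|/2-h_t(v)\varepsilon_t\}.$$
With probability at least $1-C/n$, the following hold simultaneously for all $v\in\mathcal V_0$:

(a) $\max_{t\le n}|y_t|\le K$;

(b) $\sum_t\log\{1+d_t(v)\}\ge n$;

(c) $Q_n(\theta)\le x$ and $\sum_t\xi_t(v)\ge\sum_tE\{\xi_t(v)\mid\mathcal F_{t-1}\}-x$.

For (a), note that $P(\max_t|\eta_t|>n^2)\le2A/n$. The coefficients of $1/\Phi$ are dominated by those of $(1-z)^{-p}$, whose first $n$ coefficients sum to at most $n^p$. So outside this event, $|y_t|\le n^p(R+Rn^2)\le K$. By Proposition A.2, the probability that (a) holds and (b) fails is at most $\exp\{Cp^2\log(nR)-n\}$. By the Azuma–Hoeffding inequality and the median condition, (c) fails with probability at most $3/n$.

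Assume (a)–(c). By Assumption 4.1,
$$E\{\xi_t(v)\mid\mathcal F_{t-1}\}\ge A^{-2}|h_t(v)|\min\{1,\omega d_t(v)\}\ge A^{-2}\omega|h_t(v)|\log\{1+d_t(v)\},$$
where the second step uses $d_t(v)\le2KG\le K^2$. When $h_t(v)=0$, we have $d_t(v)\le2G/K\le1/n$. Hence
$$\sum_t\xi_t(v)\ge A^{-2}\omega(n-1)-x>x.\tag{A.3}$$

Now let $\vartheta=\theta+\Delta$ with $\ell:=\sum_{j\ge1}|\Delta_j|\ge\delta$. Obtain $\bar v\in\mathcal V$ from $\Delta/\ell$ by clipping its intercept coordinate to $[-K,K]$. By (a), $\bar v'Y_{t-1}$ lies between zero and $\Delta'Y_{t-1}/\ell$.

Choose $v\in\mathcal V_0$ with $\|v-\bar v\|_1\le K^{-2}$, so that $|(v-\bar v)'Y_{t-1}|\le1/K$. Whenever $h_t(v)\ne0$, it follows that $h_t(v)\Delta'Y_{t-1}\ge\delta|v'Y_{t-1}|/2$. Consequently, for all $t$,
$$-h_t(v)\operatorname{sgn}(\varepsilon_t-\Delta'Y_{t-1})\ge\xi_t(v).$$
By (A.3), $Q_n(\vartheta)>x\ge Q_n(\theta)$, so $\vartheta$ is not a minimizer. Thus $\|\hat\phi-\phi\|_1<G\omega$, which gives the result. $\square$

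**Proof of Corollary 4.1.** For an $(R,s)$-pair, the two risks of any estimator sum to at least $s\{1-\mathrm{TV}(P_0,P_1)\}$. Both lower bounds follow from Theorem 3.1 with normal innovations, taking $s=1$ in part (ii).

For the upper bound when $p\le c(\log n)^2$, apply Theorem 4.1 and replace $\hat\phi$ by a nearest point, in $\ell_1$, of the unit $\ell_1$ ball. This at most doubles the error and keeps it at most two. For larger $p$, the stated bound exceeds one when $C$ is large, and $\tilde\phi=0$ suffices. Finally, the upper bound tends to zero if $C\sqrt{p_n}\le\frac14\log n$. $\square$

## Appendix B: Some technical lemmas

### B.1. The example

Fix $\alpha=9/10$. For a power series $F(z)=\sum_jF_jz^j$, put $N(F)=\sum_j|F_j|^\alpha$. The functional $N$ is subadditive and submultiplicative.

**Lemma B.1.** *For each $\gamma>0$ there is $a\in(0,1]$ such that, for all large $p$, the polynomial*
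$$W(z)=\sum_{j=0}^pW_jz^j,\qquad W_j=e^{-3j\sqrt{a/p}}\sum_{i=0}^j\binom ji\frac{a^i}{i!},$$
*satisfies $N(1-1/W)\le1+\gamma$ and $\frac12e^{\sqrt{ap}/6}\le\sum_{j=1}^pW_j\le e^{3\sqrt p}$.*

*Proof.* Let $D(z)=(1-z)\exp\{-az/(1-z)\}$. Then $D_0=1$, $D_1=-(1+a)$, and
$$D''(z)=\frac{a^2}{(1-z)^3}\exp\Big(-\frac{az}{1-z}\Big).$$
We have $2\operatorname{Re}\{z/(1-z)\}=(1-|z|^2)/|1-z|^2-1$, and $e^{-x}\le x^{-8/3}$ for $x>0$. So on the circle $|z|=1-1/m$, with $m\ge2$,
$$|D''(z)|^2\le e\,a^{4/3}m^{8/3}|1-z|^{-2/3}.$$
The circle average of $|1-z|^{-2/3}$ is bounded uniformly in $m$. Parseval's identity and then Hölder's inequality give, with absolute constants,
$$\sum_{m\le j<2m}D_j^2\le Ca^{4/3}m^{-4/3},\qquad\sum_{m\le j<2m}|D_j|^\alpha\le Ca^{3/5}m^{-1/20}.$$
Summing over $m=2,4,8,\dots$ yields $N(1-D)\le(1+a)^\alpha+Ca^{3/5}$. Fix $a$ so that this is at most $1+\gamma/2$.

Put $x=3\sqrt{a/p}$ and $\tilde D(z)=D(e^{-x}z)$, so that $N(1-\tilde D)\le1+\gamma/2$. The expansion
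$$\frac1{D(z)}=\sum_{i\ge0}\frac{a^iz^i}{i!(1-z)^{i+1}}$$
shows that $1/\tilde D=W+U$, where $U(z)=\sum_{j>p}W_jz^j$ and $W_j$ is given by the same formula for $j>p$.

Since $\sum_i\binom jia^i/i!\le\sum_i(aj)^i/(i!)^2\le e^{2\sqrt{aj}}$, we have $W_j\le e^{2\sqrt p}$ for $j\le p$ and $W_j\le e^{-j\sqrt{a/p}}$ for $j>p$. The first bound and $p\le e^{\sqrt p}$ give the upper bound on the sum. The second gives $N(U)\to0$ and $U(1)\to0$ as $p\to\infty$. Therefore
$$N(1/W-\tilde D)=N\Big(\tilde D\sum_{i\ge1}(\tilde DU)^i\Big)\to0,$$
which proves the bound on $N(1-1/W)$.

Finally, for $x\le1$,
$$W(1)+U(1)=1/D(e^{-x})\ge\exp\{a/(e^x-1)\}\ge e^{a/(2x)}=e^{\sqrt{ap}/6}.$$
Since $W_0=1$ and $U(1)\to0$, the lower bound on the sum follows. $\square$

The function $(|1+x|^\alpha-1-\alpha x)/x^2$ is bounded, and it tends to $-\alpha(1-\alpha)/2$ as $x\to0$. By Assumption 2.3 and dominated convergence, we can fix $\beta\in(0,1]$ with
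$$\rho:=\max_\pm E|1\pm\beta\eta_t|^\alpha<1.$$
Choose $\gamma>0$ with $\rho(1+\gamma)<1$, apply Lemma B.1, and set $b_j=\beta W_j$. This is (2.3). For large $p$, $e^{c\sqrt p}\le\|b\|\le\|b\|_1\le e^{3\sqrt p}$.

Call $t$ an *overload* of (A.1) if $|b'X_{t-1}|>R_t$.

**Lemma B.2.** *Suppose $R_t=R$ for $1\le t\le T$ and $X_0=x$. The probability of an overload in $\{1,\dots,T\}$ is at most*
$$C_1R^{-\alpha}\big(T+e^{4\sqrt p}\|x\|_\infty^\alpha\big),$$
*where $C_1$ depends only on $f$.*

*Proof.* The capped and uncapped recursions agree until the first overload, so we may use $\sigma_t=\max(1,|b'X_{t-1}|)$. Set $y_t=0$ for $t\le-p$, and define
$$s_t=\sum_{j=0}^pW_jy_{t-j},\qquad r_t=s_t-y_t.$$
Then $b'X_{t-1}=\beta r_t$. With $H=1-1/W$, we have the finite expansion $r_t=\sum_{j\ge1}H_js_{t-j}$, so
$$|r_t|^\alpha\le\sum_{j\ge1}|H_j|^\alpha|s_{t-j}|^\alpha.$$

Let $t\ge1$. If $\beta|r_t|\ge1$, then $s_t=r_t\{1+\beta\operatorname{sgn}(r_t)\eta_t\}$. Otherwise $|s_t|\le1/\beta+|\eta_t|$. Hence $E|s_t|^\alpha\le\rho E|r_t|^\alpha+C$.

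The finite sum $S=\sum_{t=1}^TE|r_t|^\alpha$ therefore satisfies
$$S\le(1+\gamma)\Big(\sum_{t\le0}|s_t|^\alpha+\rho S+CT\Big).$$
Also $\sum_{t\le0}|s_t|^\alpha\le p\{W(1)\|x\|_\infty\}^\alpha\le2e^{4\sqrt p}\|x\|_\infty^\alpha$. Since $\rho(1+\gamma)<1$, we obtain $S\le C(T+e^{4\sqrt p}\|x\|_\infty^\alpha)$. By Markov's inequality, the probability of an overload is at most $R^{-\alpha}S$. $\square$

**Proof of Proposition A.1.** We have $|d_t|\le1$ unless $t$ is an overload, so (i) follows from Lemma B.2.

The caps in (ii) and (iii) will satisfy $R_{t-j}\le eR_t$ for $j\le p$. At an overload, $\sigma_t=R_t$, and hence $|d_t|\le e\sum_jb_j|\eta_{t-j}|$. Let $\nu_n$ be the expected proportion of overloads among the first $n$ times. The inequalities of Minkowski, Hölder and Jensen give
$$\frac1n\sum_{t\le n}Ed_t^2\le1+C\|b\|_1^2\,\nu_n^{\delta_0/(2+\delta_0)}.$$
It thus suffices to arrange $\sup_n\nu_n\le\nu:=e^{-C_2\sqrt p}$, where $C_2$ is a large constant and $\nu\le1/4$.

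(ii) Choose $\zeta>0$ with $C_1e^{4\sqrt p}\zeta^\alpha\le1/4$, and put $q=P(|\eta_t|\le\zeta)^p>0$. Choose an integer $T\ge4p/(q\nu)$, and then $R\ge1$ with $C_1TR^{-\alpha}\le\nu$.

Whatever the value of $X_{t-1}$, the innovations $\eta_t,\dots,\eta_{t+p-1}$ all lie in $[-\zeta,\zeta]$ with probability $q$. In that case $\|X_{t+p-1}\|_\infty\le\zeta R$. So by Lemma B.2, with conditional probability at least $q/2$ given $\mathcal F_{t-1}$, there is no overload in $[t+p,t+p+T)$.

In any window of $T$ consecutive times, let $t_1$ be the first overload, and let $t_{i+1}$ be the first overload at or after $t_i+p$. Each $t_i$ is the last such time in the window with conditional probability at least $q/2$. So the window contains at most $2p/q$ overloads on average. For $n\ge T$, this gives $\nu_n\le4p/(qT)\le\nu$. For $n<T$, Lemma B.2 with $x=0$ gives $\nu_n\le\nu$.

(iii) Let $R=e^k$ for a positive integer $k$, and put $T=\lceil\sqrt R\rceil$. In each period, the cap equals $R$ for $T$ steps. It is then multiplied by $e^{-1/p}$ at each of $kp$ steps, and it stays at one for $p$ further steps.

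Every period starts from zero or from a vector of $p$ innovations, so the starting state $X$ has $E\|X\|_\infty^\alpha\le p$. Apply Lemma B.2 to the first $T$ steps of each period, and count all other steps as overloads. This gives
$$\sup_n\nu_n\le C_1R^{-\alpha}(T+pe^{4\sqrt p})+(k+1)p/T.$$
The right side is at most $\nu$ for $k=\lceil C_3\sqrt p\rceil$ with $C_3$ large. $\square$

### B.2. The converse

For a polynomial $\Psi$, let $m(\Psi)$ be the average of $\log|\Psi|$ over the unit circle. If $\Psi(0)=1$, Jensen's formula gives $m(\Psi)=\sum\log(1/|z_i|)$, summed over the zeros with $|z_i|<1$. Thus $m(\Psi)$ is the total explosion rate of the autoregression with polynomial $\Psi$.

**Lemma B.3.** *Suppose Assumption 2.1 holds, and let $V(z)=\sum_{j=1}^pv_jz^j$. If $m(\Phi+\kappa V)\le m_0$ for all $\kappa\in[-1,1]$, then*
$$\sum_{j=1}^p|v_j|\le(1+\|\phi\|_1)e^{(3m_0+5)\sqrt p}.$$

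*Proof.* For complex $\zeta$,
$$\frac12\int_{-1}^1\log|1+\kappa\zeta|\,d\kappa\ge\log^+|\zeta|-1.$$
For $|\zeta|\le1$, this follows from $|1+\kappa\zeta|\ge1-|\kappa|$. For $|\zeta|>1$, use $|1+\kappa\zeta|\ge|\zeta|\,|\kappa+\operatorname{Re}(1/\zeta)|$ and the fact that $\frac12\int_{-1}^1\log|\kappa+x|\,d\kappa\ge-1$ for real $x$.

Apply this with $\zeta=V/\Phi$ and average over the unit circle. Since $m(\Phi)=0$, the average of $\log^+|V/\Phi|$ is at most $m_0+1$.

Inside the disc, $\log|V|$ is at most its Poisson integral, while $\log|\Phi|$ equals its Poisson integral. At radius $r=e^{-1/\sqrt p}$, the Poisson kernel is at most $(1+r)/(1-r)\le3\sqrt p$. Hence
$$\max_{|z|=r}|V(z)|\le(1+\|\phi\|_1)e^{3(m_0+1)\sqrt p}.$$
Cauchy's estimate, with $r^{-p}=e^{\sqrt p}$ and $p\le e^{\sqrt p}$, completes the proof. $\square$

**Proof of Proposition A.2.** For a nonnegative Borel function $F$ on $\mathbb R^k$, let
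$$MF(z)=\sup_{r>0}\frac1{2r}\int_{-r}^rF(z+se_1)\,ds,\qquad e_1=(1,0,\dots,0)'.$$
The one-dimensional Hardy–Littlewood maximal theorem (Stein, 1970, Chapter I) and Fubini's theorem give $\|MF\|_{L^2}\le C_M\|F\|_{L^2}$, with an absolute constant $C_M\ge1$. Put $m_0=8+2\log(\pi AC_M)$ and $C_0=3m_0+6$. By Lemma B.3, there is $\kappa\in[-1,1]$ such that $\Psi=\Phi+\kappa V$ has $m(\Psi)>m_0$.

*Step 1: an explosive representation.* Factor $\Psi=\Psi_1\Psi_2$ into real polynomials with constant term one, where $\Psi_1$ carries exactly the zeros in $|z|<1$. The degree $k$ of $\Psi_1$ is at least one, and its leading coefficient has modulus $e^{m(\Psi)}$. The absolute coefficients of $\Psi_2$ sum to at most $2^p$.

Let $B$ be the backshift operator, $x_t=\Psi_2(B)y_t$ and $d_t=v'Y_{t-1}/\sigma_t$. By (1.1),
$$\Psi_1(B)x_t=\mu-\kappa v_0+\sigma_t(\eta_t+\kappa d_t).$$
So $Z_t=(x_t,\dots,x_{t-k+1})'$ satisfies
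$$Z_t=\mathcal A(Z_{t-1})+\sigma_t(\eta_t+\kappa d_t)e_1,$$
where $\mathcal A$ is a deterministic affine map whose Jacobian has modulus $e^{m(\Psi)}$. Since $\deg\Psi_2\le p-k$, the event $\|X_n\|_\infty\le K$ implies $\|Z_n\|_\infty\le2^pK$.

*Step 2: a one-step bound free of the volatility.* The conditional density of $\eta_t+\kappa d_t$ at $s$ is at most
$$\frac A{1+(|s|-|d_t|)_+^2}.$$
This function is even and nonincreasing in $|s|$, so it is a mixture of indicators of centred intervals. Its integral is $A(\pi+2|d_t|)\le\pi A(1+|d_t|)$. Whatever the value of $\sigma_t$, it follows that
$$E\Big\{\frac{F(Z_t)}{1+|d_t|}\,\Big|\,\mathcal F_{t-1}\Big\}\le\mathcal TF(Z_{t-1}),\qquad\mathcal TF:=\pi A\,(MF)\circ\mathcal A.\tag{B.1}$$
A change of variables gives
$$\|\mathcal TF\|_{L^2}\le\pi AC_Me^{-m(\Psi)/2}\|F\|_{L^2}\le e^{-4}\|F\|_{L^2}.$$

*Step 3: iteration.* Given $\mathcal F_{t-1}$, $x_t$ has density at most $A/\sigma_t\le A$. So $Z_k$ has a density bounded by $A^k$, whose $L^2$ norm is at most $A^{k/2}$.

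Let $F$ be the indicator of $[-2^pK,2^pK]^k$. Iterating (B.1), and then using the Cauchy–Schwarz inequality and $n-k\ge n/2$, we obtain
$$E\Big\{F(Z_n)\prod_{t=k+1}^n\frac1{1+|d_t|}\Big\}\le E\,\mathcal T^{n-k}F(Z_k)\le A^{k/2}e^{-4(n-k)}\|F\|_{L^2}\le(2^{p+1}AK)^{p/2}e^{-2n}.$$
On the event in the proposition, the variable in braces exceeds $e^{-n}$. Markov's inequality completes the proof. $\square$

## References

Berk, K. N. (1974). Consistent autoregressive spectral estimates. *Ann. Statist.* **2**, 489–502.

Borwein, P., Erdélyi, T. and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* **79**, 22–46.

Giraitis, L., Leipus, R., Robinson, P. M. and Surgailis, D. (2004). LARCH, leverage, and long memory. *J. Financial Econometrics* **2**, 177–210.

Gonçalves, S. and Kilian, L. (2007). Asymptotic and bootstrap inference for AR(∞) processes with conditional heteroskedasticity. *Econometric Rev.* **26**, 609–641.

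Güntürk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* **56**, 1608–1630.

Komunjer, I. and Vuong, Q. (2010). Semiparametric efficiency bound in time-series models for conditional quantiles. *Econometric Theory* **26**, 383–405.

Kuersteiner, G. M. (2002). Efficient IV estimation for autoregressive models with conditional heteroskedasticity. *Econometric Theory* **18**, 547–583.

Lai, T. L. and Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *J. Multivariate Anal.* **13**, 1–23.

Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* **43**, 413–436.

Ranade, G. and Sahai, A. (2017). Control capacity. arXiv:1701.04187.

Robinson, P. M. (1991). Testing for strong serial correlation and dynamic conditional heteroskedasticity in multiple regression. *J. Econometrics* **47**, 67–84.

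Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *J. Amer. Statist. Assoc.* **94**, 388–402.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

Tsiamis, A. and Pappas, G. J. (2021). Linear systems can be hard to learn. arXiv:2104.01120.

Xu, K.-L. and Phillips, P. C. B. (2008). Adaptive estimation of autoregressive models with time-varying variances. *J. Econometrics* **142**, 265–280.

Zhu, K. (2019). Statistical inference for autoregressive models under heteroscedasticity of unknown form. *Ann. Statist.* **47**, 3185–3215. arXiv:1804.02348.
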